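# When Does a Deep ReLU Network Learn a Single Neuron?

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze gradient methods for a fully connected ReLU network of any fixed depth, with all layers trained together from a small Gaussian initialization. The target is a single ReLU neuron. The input distribution only has to be symmetric, isotropic and non-degenerate. We show that gradient flow reaches loss $\epsilon$ in time polynomial in the width and $1/\epsilon$, except with probability exponentially small in the width. The first layer aligns with the target, and every other layer becomes nearly nonnegative and of rank one. A sample of size nearly linear in the dimension suffices, and stochastic gradient descent with slight weight noise succeeds in polynomially many steps. Earlier guarantees for this problem outside the kernel regime allow at most one hidden layer. Our proof builds on the activation-region argument that Du, Lee and Tian introduced for convolutional filters.

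## 1 Introduction

Deep networks trained from small weights learn features, and their layers often end up with low rank. Proofs of this behavior that cover the whole course of training are mostly restricted to linear networks or to one hidden layer. For deeper ReLU networks the most basic case has remained open: *does gradient descent from a small random initialization learn a single neuron?*

Depth creates three difficulties. The origin is a degenerate saddle. The loss is not smooth, even for Gaussian inputs, because hidden pre-activations can vanish on sets of positive probability. Finally, the closed-form Gaussian gradients used for shallow networks are no longer available.

Du, Lee and Tian (2018) faced the last difficulty for a convolutional filter with non-Gaussian inputs. They split the input space according to which of the student and the teacher is active, and used the definition of ReLU to sign the contribution of each region. Their inequality holds input by input. It therefore survives multiplication by any nonnegative backpropagated signal, which is what makes it useful in a deep network.

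Formally, let $\sigma(t)=\max(t,0)$, fix a depth $L\ge2$, and let all hidden layers have width $m$. The network with weights $\theta=(W_1,\dots,W_L)$ computes
$$h_0=x\in\mathbb R^d,\qquad h_l=\sigma(W_lh_{l-1})\quad(1\le l<L),\qquad f(\theta,x)=W_Lh_{L-1}.$$
The target is $y=\sigma(w_*^\top x)$ for an unknown unit vector $w_*$, and the loss is $\ell(\theta)=\frac12\mathbb E(f-y)^2$. The initial weights are independent, with
$$(W_1)_{ij}\sim\mathcal N(0,\alpha^2/d),\qquad (W_l)_{ij}\sim\mathcal N(0,\alpha^2/m)\quad(l\ge2).\tag{1}$$
All layers share one learning rate, and there is no regularization. Our contributions are the following.

- **Convergence at every depth.** For $\alpha=(\epsilon/m)^{O(1)}$, gradient flow reaches loss $\epsilon$ by time $\alpha^{1-L}$ with probability $1-O(e^{-cm})$. These bounds do not depend on $d$.
- **Feature learning.** The first-layer neurons align with $w_*$, and every other layer approaches a nonnegative rank-one matrix.
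- **Samples and steps.** The same conclusions hold for gradient flow on $d\log d\cdot\mathrm{poly}(m/\epsilon)$ noisy examples. They also hold for $d^3\,\mathrm{poly}(m/\epsilon)$ steps of stochastic gradient descent (SGD) with slight weight noise.

### 1.1 Related Works

When the student is itself one neuron, convergence was proved by Tian (2017) and Soltanolkotabi (2017) for Gaussian inputs. Du, Lee and Tian (2018) and Yehudai and Shamir (2020) treat more general inputs. The latter also show that the angle to the teacher decreases under spherical symmetry. Our Lemma 2.1 gives such a decrease without rotation invariance.

With one hidden layer, Xu and Du (2023) treat Gaussian inputs and fixed output weights. Chistikov, Englert and Lazić (2023), whose work is closest to ours, train both layers from a small initialization on data within angle $\pi/4$ of the teacher. Tinaz, Xie and Soltanolkotabi (2026) and Tsikouras et al. (2026) analyze joint training of two layers on a linear target.

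For deep networks, Kumar and Haupt (2024, 2025) describe the escape from the origin under a smoothness assumption that excludes ReLU. They leave open the ReLU case and the question of why training selects rank-one directions. Bantzis, Simon and Jacot (2026) show that the *optimal* escape direction of a ReLU network has approximately low rank in its deeper layers. They conjecture that wide networks find this direction and keep its rank-one structure until the next critical point. For our class of targets, the proof below establishes both behaviors up to any prescribed loss. We know of no earlier convergence guarantee for this problem with $L\ge3$ in the small-initialization regime.

Deep networks do converge in the kernel regime (Allen-Zhu, Li and Song, 2019). However, rotation-invariant kernel regression on the sphere, given a fixed power of $d$ samples, asymptotically fits only a polynomial of bounded degree (Ghorbani et al., 2021). It therefore cannot match our sample bound for small $\epsilon$.

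We borrow several tools. The near-monotonicity of a normalized correlation is modeled on Lyu and Li (2020), and early alignment goes back to Maennel, Bousquet and Gelly (2018). Goel, Klivans and Meka (2018) used central symmetry to simplify ReLU correlations. Our chain rule is of the type proved by Bolte and Pauwels (2021). The weight noise is the randomized smoothing of Duchi, Bartlett and Wainwright (2012).

### 1.2 Organization

Section 2 presents the key inequality for one neuron. Section 3 states the results for deep networks and outlines the argument. Section 4 concludes. All proofs are in the Appendix.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Positive and negative parts $W_\pm\ge0$ are taken entrywise. The rows of $W_1$ are $w_1,\dots,w_m$. We assume $d\ge2$. Constants $C,c>0$ may change between lines. Unless stated otherwise, they depend only on $L$ and the parameter $\gamma$ below.

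Gradients are computed by backpropagation with $\sigma'(0)=0$:
$$D_l=\operatorname{diag}\mathbb I\{W_lh_{l-1}>0\},\quad \delta_L=1,\quad \delta_l=D_lW_{l+1}^\top\delta_{l+1},\quad \nabla_{W_l}f=\delta_lh_{l-1}^\top.$$
We set
$$R=\|\theta\|/\sqrt L,\quad N=\mathbb E[yf],\quad F=\|f\|_{L^2},\quad P=\mathbb E[y\nabla f],\quad Q=\mathbb E[f\nabla f].$$
The negative gradient of the loss is $P-Q$. The block of $P$ belonging to $W_l$ is $P_l$.

## 2 Warm Up: A Neuron That Grows Must Turn

We use one assumption throughout.

**Assumption 2.1.** The vectors $x$ and $-x$ have the same law, and $\mathbb E[xx^\top]=2I$. There is $\gamma>0$ such that $\mathbb E[\sigma(u^\top x)\sigma(v^\top x)]\ge\gamma$ for all orthonormal $u,v$ whose span contains $w_*$.

The factor 2 normalizes $\mathbb Ey^2$ to 1. Odd functions of $x$ have mean zero, so for all $u,v$,
$$\begin{gathered}\mathbb E[\sigma(u^\top x)\,v^\top x]=u^\top v,\qquad \mathbb E[(v^\top x)^2\,\mathbb I\{u^\top x>0\}]\le\|v\|^2,\\ \mathbb E[\sigma(u^\top x)\sigma(v^\top x)]=\tfrac12u^\top v+\tfrac14\mathbb E|u^\top x\,v^\top x|.\end{gathered}\tag{2}$$
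In particular $\gamma\le1/2$. Put $k=16/\gamma^2$.

Du, Lee and Tian's observation concerns an active student with pre-activation $a>0$ and a teacher with pre-activation $b$. The product $(a-\sigma(b))(a-b)$ equals $(a-b)^2$ where the teacher is active, and equals $a(a-b)\ge0$ where it is not.

Near the origin the actual neurons are tiny. We therefore apply the observation to an auxiliary student with the same direction and a chosen length $r$.

**Lemma 2.1.** Let $u$ be a unit vector, and set
$$\rho=u^\top w_*,\qquad r=\rho+2(1-\rho)/k,\qquad a=u^\top x,\qquad z=(w_*-ru)^\top x.$$
There is a function $\chi(x)$ with $\|\chi\|_{L^2}\le C$ such that
$$\mathbb I\{a>0\}\,yz\ge\sigma(a)\chi\quad\text{for every }x,\qquad\mathbb E[\sigma(a)\chi]\ge0.$$

The lower bound is proportional to the neuron's activation. It is therefore insensitive to what the upper layers do on inputs where the neuron barely fires.

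The choice of $r$ comes from a potential. For $w=\|w\|u$, define
$$\psi(w)=\|w\|^2(1-\rho)^k,\qquad\text{so that}\qquad\nabla\psi(w)=-k(1-\rho)^{k-1}\|w\|\,(w_*-ru).\tag{3}$$

**Theorem 2.2.** Suppose $\dot w=\kappa(t)\,\mathbb E[y\,\mathbb I\{w^\top x>0\}\,x]$ with $\kappa(t)\ge0$ and $w(0)\ne0$. Then $\psi(w(t))$ is nonincreasing. Consequently,
$$1-\rho(t)\le2\big(\|w(0)\|/\|w(t)\|\big)^{\gamma^2/8}.$$

Polynomial growth of a neuron thus forces a polynomially small angle.

## 3 Main Results for Deep Networks

The gradient is discontinuous, so we define gradient flow as a differential inclusion. Let $\mathcal G_\zeta(\theta)$ be the closed convex hull of
$$\{(P(\theta'),Q(\theta')):\|\theta'-\theta\|\le\zeta\}.$$
A *gradient flow* is a locally Lipschitz curve such that, at almost every time, $\dot\theta=p-q$ for some $(p,q)\in\bigcap_{\zeta>0}\mathcal G_\zeta(\theta)$. This includes every Clarke subgradient flow. Solutions exist for all time, because the right-hand side is upper semicontinuous with compact convex values and $R\dot R=N-F^2\le1/4$.

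**Definition 3.1.** The weights $\theta$ are *$\epsilon$-good* if $\ell(\theta)\le\epsilon$ and
$$\sum_j\big\|w_j-\|w_j\|w_*\big\|^2\le\epsilon\|W_1\|^2,\qquad \|(W_l)_+\|_{\rm op}\ge(1-\epsilon)\|W_l\|\quad(l\ge2).$$

The last condition says that $W_l$ is close to a nonnegative rank-one matrix.

**Theorem 3.1.** Under Assumption 2.1 there are $C_*,c>0$, depending only on $L$ and $\gamma$, such that the following holds. Let $0<\epsilon\le1/2$ and $0<\alpha\le(\epsilon/m)^{C_*}$. With probability at least $1-C_*e^{-cm}$ over the initialization (1), every gradient flow visits an $\epsilon$-good point by time $T=\alpha^{1-L}$. Its loss is at most $\epsilon$ from then on.

Now suppose we only have independent examples $(x_i,Y_i)$ with $\mathbb E[Y\mid x]=y$.

**Theorem 3.2.** In the setting of Theorem 3.1, suppose $x$ and $Y$ have sub-Gaussian norms at most $K$. There is $C'=C'(L,\gamma,K)$ such that each of the following holds with probability at least $1-C_*e^{-cm}-\epsilon$.

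**(a)** If $n\ge\alpha^{-C'}d\log d$, every gradient flow of the empirical square loss on $n$ examples visits an $\epsilon$-good point by time $T$.

**(b)** Let $0<\eta\le\alpha^{C'}d^{-3}$, and let $\xi_i$ be independent and uniform in the parameter ball of radius $\alpha^{7L}$. Then the iteration
$$\theta_{i+1}=\theta_i-\eta\,\big(f(\theta_i+\xi_i,x_i)-Y_i\big)\nabla f(\theta_i+\xi_i,x_i)$$
visits an $\epsilon$-good point within $\lceil T/\eta\rceil$ steps.

The proof follows the *alignment* $N/R^L\le1$ as the norm $R$ grows. Once the alignment is positive, there are three stages.

1. **Signs and angles.** The target and the hidden activations are nonnegative. Hence the negative part of a layer is driven only by negative parts of the layers above it, and all of them grow more slowly than $R$. The backpropagated signal becomes nearly nonnegative, so Lemma 2.1 turns the first layer toward $w_*$.
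2. **Rank one.** Every hidden unit is now close to a multiple of $y$. This forces the gradient to have a large component orthogonal to $\theta$ until the alignment is nearly 1.
3. **Fitting.** The output grows to order one. A sharp bound on $\|Q\|$ shows that misalignment increases by at most a polynomial factor. This bound replaces the smoothness that ReLU networks lack.

### 3.1 Which distributions satisfy the assumption?

By (2), the condition on $\gamma$ is a lower bound on $\frac14\mathbb E|u^\top x\,v^\top x|$. This quantity is familiar from phase retrieval (Eldar and Mendelson, 2014). For Gaussian inputs, $\gamma=1/\pi$.

Every symmetric log-concave distribution with covariance $2I$ admits $\gamma=1/512$. Its one-dimensional marginals have density at most 1, so both factors exceed $1/8$ in absolute value with probability at least $1/2$.

By compactness, every symmetric distribution with covariance $2I$ and a density admits some $\gamma>0$. Theorem 3.1 needs no moments beyond the second.

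### 3.2 From Random Initialization to Growth

We treat the three algorithms together, using approximate flows.

**Definition 3.2.** A *$\zeta$-path* is a Lipschitz curve $\theta(t)$ together with a Lipschitz scalar function $\tilde N(t)$. Until $R$ first reaches 1, we require $|\tilde N-N(\theta)|\le\zeta$. At almost every such time, we also require some $(p,q)\in\mathcal G_\zeta(\theta)$ with
$$\|\dot\theta-(p-q)\|\le\zeta,\qquad\Big|\tfrac{d}{dt}\tilde N-\langle p,\dot\theta\rangle\Big|\le\zeta.$$

The next theorem is deterministic and applies at every width.

**Theorem 3.3.** Let $B=2L+5+14k$ and $M\ge\max(m,M_0)$, where $M_0=M_0(L,\gamma)$ is sufficiently large. Suppose a $\zeta$-path starts at $R=R_0>0$, with
$$R_0\le M^{-3B-72},\qquad N\ge R_0^L/M,\qquad\zeta\le R_0^{5L}.$$
Then within time $4MR_0^{2-L}\log(1/R_0)$ it reaches a point with $R^L=1-1/M$ and $N\ge1-2/M$.

A random initialization has $N\le0$ at least half of the time. Width repairs this.

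**Theorem 3.4.** Let $\alpha\le(2m)^{-C}$ for a large enough $C$, and let $\zeta=\alpha^{6L}$. With probability at least $1-Ce^{-cm}$ over (1), every $\zeta$-path from the initial weights reaches, within time $C\alpha^{2-L}$, a point with
$$N\ge c\alpha^L,\qquad c\alpha\le R\le C\sqrt m\,\alpha.$$

## 4 Conclusions and Future Works

We have shown that a ReLU network of any fixed depth learns a single neuron in polynomial time from a small random initialization, for a broad class of non-Gaussian inputs.

The result has several limits. The degree of the polynomial depends on $L$ and $\gamma$. The initialization scale depends on $\epsilon$, and we do not prove that the loss tends to zero for a fixed $\alpha$. The discrete-time bound uses weight noise, and the network has no biases.

A natural next step is a teacher with several neurons. Our control of negative weights uses only that the target is nonnegative, so it still applies to the first escape from the origin. Later escapes involve residuals of both signs and need a new argument.

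## Appendix A: Proofs and Additional Lemmas

### A.1 Proofs for Section 2

**Proof of Lemma 2.1.** Let $b=w_*^\top x$, so that $z=b-ra$. If $r\le0$, then $yz\ge0$ wherever $a>0$, and $\chi=0$ works.

Now let $r>0$, and consider an input with $a>0$. If $b\ge0$, then $yz=raz+z^2$. If $b<0$, then $z<0$ and $yz=0\ge raz$. In both regions, for any $\lambda$,
$$yz\ge raz+z_+^2\ge a\,(rz+2\lambda z_+-\lambda^2a).$$
Take $\lambda=\mathbb E[a_+z_+]$ and $\chi=rz+2\lambda z_+-\lambda^2a_+$. Since $r\le1$, we have $\|\chi\|_{L^2}\le C$. Writing $\beta=2/k=\gamma^2/8$, identity (2) gives
$$\mathbb E[a_+\chi]=\lambda^2-r\beta(1-\rho).$$

It remains to bound $\lambda$. Write $w_*=\rho u+sv$, where $v\perp u$ is a unit vector and $s=\sqrt{1-\rho^2}$. The condition $r>0$ implies $\rho\ge-1/2$, so $1-\rho\le2s^2\le2s$. Since $z=s\,v^\top x-\beta(1-\rho)a$,
$$\lambda\ge s\gamma-\beta(1-\rho)\ge s\gamma/2.$$
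Hence $\lambda^2\ge\gamma^2(1-\rho)/8=\beta(1-\rho)$. ∎

**Proof of Theorem 2.2.** By (3) and Lemma 2.1,
$$\dot\psi=-\kappa k(1-\rho)^{k-1}\|w\|\,\mathbb E[\mathbb I\{a>0\}yz]\le0.$$
Thus $\|w(t)\|^2(1-\rho(t))^k\le2^k\|w(0)\|^2$. ∎

The function $\psi$ is 2-homogeneous and twice continuously differentiable away from 0. With $\psi(0)=0$, its gradient is therefore $C$-Lipschitz everywhere.

### A.2 Lemmas on Deep Networks

**Lemma A.1.**

(a) We have $\langle P_l,W_l\rangle=N$, $\langle P,\theta\rangle=LN$ and $\langle Q,\theta\rangle=LF^2$. Also $|N|\le F\le\prod_l\|W_l\|\le R^L$.

(b) We have $\|P\|\le\sqrt L\,R^{L-1}$ and $\|Q\|\le\sqrt L\,R^{L-1}F$.

(c) If $\|\theta'\|\le CR$, then $\|h_l(\theta)-h_l(\theta')\|_{L^2}\le CR^{l-1}\|\theta-\theta'\|$. The same holds for $f$, with $l=L$.

(d) If $R\le1$ and $N\ge1-\epsilon/8$, then $\theta$ is $\epsilon$-good.

*Proof.* Part (a) follows from $\langle\nabla_{W_l}f,W_l\rangle=f$, the identity $\|h_1\|_{L^2}=\|W_1\|$, and the AM–GM inequality. Part (c) follows by changing one layer at a time.

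For (b), every $U$ with $\|U\|=1$ satisfies
$$\|\delta_l^\top Uh_{l-1}\|_{L^2}\le\prod_{i\ne l}\|W_i\|.$$
For $l=1$ this uses $\mathbb E\|D_1Ux\|^2\le1$, which follows from (2). Maclaurin's inequality gives $\sum_l\prod_{i\ne l}\|W_i\|^2\le LR^{2L-2}$. Cauchy–Schwarz now gives both bounds.

For (d), we have $h_l\le(W_l)_+h_{l-1}$ entrywise for $l\ge2$, and likewise for $f$. Since $y\ge0$ and $\prod_l\|W_l\|\le1$,
$$N\le\frac{\|\mathbb E[yh_1]\|}{\|W_1\|}\prod_{l\ge2}\frac{\|(W_l)_+\|_{\rm op}}{\|W_l\|}.$$
Each factor is at most 1, so each is at least $N$. This proves the condition on the upper layers.

Let $\rho_j$ be the cosine between $w_j$ and $w_*$. By (2), $(\mathbb E[yh_{1,j}])^2\le\|w_j\|^2(1+\rho_j)/2$. Therefore
$$\sum_j\big\|w_j-\|w_j\|w_*\big\|^2=2\sum_j\|w_j\|^2(1-\rho_j)\le4(1-N^2)\|W_1\|^2\le\epsilon\|W_1\|^2.$$
Finally, $\ell=\frac12(1-2N+F^2)\le1-N$. ∎

**Lemma A.2 (chain rule).** Along any locally Lipschitz curve, at almost every time, every $(p,q)\in\bigcap_\zeta\mathcal G_\zeta(\theta)$ satisfies
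$$\dot N=\langle p,\dot\theta\rangle,\qquad\tfrac{d}{dt}\tfrac12F^2=\langle q,\dot\theta\rangle.$$
The same holds for empirical averages with arbitrary labels.

*Proof.* Fix $x$. At almost every time all pre-activations are differentiable, and those that vanish have derivative zero. At such a time, backpropagation computes $\dot f$ correctly whichever gates are assigned to the vanishing pre-activations.

The gates of a nearby $\theta'$ can differ from those of $\theta$ only at vanishing pre-activations. Hence $\langle\nabla f(\theta',x),\dot\theta\rangle\to\dot f$ as $\theta'\to\theta$.

By Fubini's theorem, at almost every time this holds for almost every $x$. Locally, $f$ and $\nabla f$ are bounded by a multiple of $\|x\|$. Dominated convergence gives $\langle P(\theta'),\dot\theta\rangle\to\dot N$ and $\langle Q(\theta'),\dot\theta\rangle\to\frac d{dt}\frac12F^2$. These limits pass to closed convex hulls. ∎

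For $l\ge2$ let $\nu_l=\|(W_l)_-\|$. Put $\nu=\sum_{l\ge2}\nu_l$ and $\Psi=\sum_j\psi(w_j)$.

**Lemma A.3 (signs and angles).** For every $\theta$,
$$\|(P_l)_-\|\le CR^{L-2}\sum_{i>l}\nu_i\quad(l\ge2),\qquad\langle\nabla\Psi,P_1\rangle\le CmR^{L-1}\nu.$$

*Proof.* Define $\delta_l^+\ge0$ by the recursion for $\delta_l$, keeping the gates and replacing each $W_i$ by $(W_i)_+$. Changing one factor at a time gives, for every $x$,
$$\|\delta_l-\delta_l^+\|\le CR^{L-l-1}\sum_{i>l}\nu_i.\tag{4}$$
For $l\ge2$ the matrix $\mathbb E[y\,\delta_l^+h_{l-1}^\top]$ is nonnegative, and $\|h_{l-1}\|_{L^2}\le CR^{l-1}$. This proves the first claim.

For the second claim, let $\bar\delta=((W_L)_+\cdots(W_2)_+)^\top$. This vector does not depend on $x$, and $\bar\delta\ge\delta_1^+$ entrywise.

The number $\bar\delta^\top h_1$ is the output of the network whose upper layers are replaced by their positive parts. It thus differs from $f=\delta_1^\top h_1$ by at most $CR^{L-2}\nu\|h_1\|$. Together with (4), this gives
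$$0\le(\bar\delta_j-\delta_{1,j}^+)h_{1,j}\le(\bar\delta-\delta_1^+)^\top h_1\le CR^{L-2}\nu\|h_1\|.\tag{5}$$

For $w_j\ne0$, take $z_j$ and $\chi_j$ from Lemma 2.1 with $u=w_j/\|w_j\|$. The factor $\delta_{1,j}^+$ is nonnegative and vanishes where neuron $j$ is inactive. Applying (4), Lemma 2.1 and (5) in turn,
$$\begin{aligned}\|w_j\|\,\mathbb E[\delta_{1,j}yz_j]&\ge\mathbb E[\delta_{1,j}^+h_{1,j}\chi_j]-CR^{L-1}\nu\\&\ge\bar\delta_j\,\mathbb E[h_{1,j}\chi_j]-CR^{L-1}\nu\ \ge\ -CR^{L-1}\nu.\end{aligned}$$
By (3), multiplying by $-k(1-\rho_j)^{k-1}$ and summing over $j$ proves the claim. Rows equal to zero contribute nothing. ∎

Let $\theta^\circ$ be obtained from $\theta$ by replacing each $w_j$ with $\|w_j\|w_*$, and each $W_l$ with $(W_l)_+$ for $l\ge2$. Write $N^\circ=N(\theta^\circ)$, so that $0\le N^\circ\le R^L$.

**Lemma A.4 (large gradient).** Suppose $\|\theta-\theta^\circ\|\le\omega R$ and $\zeta\le\omega R$, where $\omega\le1$. Then every $(p,q)\in\mathcal G_\zeta(\theta)$ satisfies
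$$\|p\|^2\ge L(N^\circ)^{2-2/L}-C\omega R^{2L-2}.$$

*Proof.* We may assume $N^\circ>0$. Put $s_0=w_*$ and $s_l=W_l^\circ s_{l-1}$. Then $h_l(\theta^\circ)=s_ly$ for $1\le l<L$, and $s_L=N^\circ$. In particular no $s_l$ vanishes. The matrices $U_l=s_ls_{l-1}^\top/\|s_{l-1}\|^2$ satisfy
$$\|U_l\|\le\|W_l^\circ\|,\qquad\prod_l\|U_l\|=N^\circ,\qquad(W_l^\circ-U_l)\,h_{l-1}(\theta^\circ)=0.$$
For $l=1$ the last identity holds because $U_1=W_1^\circ$.

Let $\|\theta'-\theta\|\le\zeta$. Lemma A.1(c) gives $\|(W_l'-U_l)h_{l-1}(\theta')\|_{L^2}\le C\omega R^l$. Hence
$$\langle P_l(\theta'),U_l\rangle\ge N(\theta')-C\omega R^L\ge N^\circ-C\omega R^L.$$
The resulting inequality is linear in $P_l(\theta')$, so it also holds for $p_l$. By Cauchy–Schwarz and AM–GM,
$$\|p\|^2\ge(N^\circ-C\omega R^L)_+^2\sum_l\|U_l\|^{-2}\ge L\,(N^\circ-C\omega R^L)_+^2\,(N^\circ)^{-2/L}.$$
Expanding the square and using $(N^\circ)^{1-2/L}\le R^{L-2}$ finishes the proof. ∎

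### A.3 Proof of Theorem 3.3

We work in the range $R_0/2\le R\le1$, and take $M_0$ large enough to absorb all constants. Lemmas A.1(a,b) and A.3 impose convex constraints on $(P,Q)$, with coefficients Lipschitz in $\theta$. They therefore hold for $(p,q)\in\mathcal G_\zeta(\theta)$ up to an additive $C\zeta$, or $Cm\zeta$ in the bound involving $\Psi$. All differential inequalities below hold almost everywhere.

Set
$$\tau=\log R,\qquad A=\tilde N/R^L,\qquad\Gamma=1-A+R_0.$$
Since $|A-N/R^L|\le R_0/2$, we have $\Gamma\ge1-N/R^L+R_0/2>0$. From $\dot\tau=(N-F^2+O(\zeta))/R^2$ we obtain
$$R^{L-2}(A-R^L-R_0)\le\dot\tau\le R^{L-2}(A+R_0).\tag{6}$$

Let $p^\perp$ and $q^\perp$ be the components orthogonal to $\theta$. Since $\langle p,\theta\rangle=L\tilde N+O(\zeta)$ and $\|\dot\theta\|\le CR$,
$$R^L\dot A=\langle p^\perp,p^\perp-q^\perp\rangle+O(\zeta)\ge\tfrac12\|p^\perp\|^2-\tfrac12\|q^\perp\|^2-C\zeta.$$
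Lemma A.1 bounds the length of $q$ and determines its radial part. By Pythagoras and $N\le F\le R^L$,
$$\|q^\perp\|^2\le LR^{2L-2}F^2-LF^4/R^2+C\zeta\le2LR^{4L-2}(1-N/R^L)+C\zeta.$$
The term $R_0$ in $\Gamma$ absorbs the errors, because $\zeta\le R_0^{5L}$. We conclude that
$$\dot A\ge\tfrac12R^{-L}\|p^\perp\|^2-LR^{3L-2}\,\Gamma.\tag{7}$$

Put $R_2=M^{-B}$ and $R_1=M^{-24}R_2$, so that $R_0\le R_1^3$.

**Stage 1: signs and angles.** Initially $A\ge3/(4M)$. As long as $A\ge1/(2M)$ and $R\le R_2$, inequality (6) gives
$$\frac{R^{L-2}}{4M}\le\frac{AR^{L-2}}2\le\dot\tau\le2AR^{L-2}.\tag{8}$$
We may therefore use $\tau$ as the time variable. By (7), $dA/d\tau\ge-4LMR^{2L}$, so $A$ decreases by at most $2MR_2^{2L}<1/(4M)$. Thus $A\ge1/(2M)$ and (8) remain valid until $R=R_2$.

The map $W\mapsto\|W_-\|$ is sublinear, so $\dot\nu_l\le\|(\dot W_l)_-\|$. Lemma A.3 and the bound $\|q\|\le CR^{2L-1}$ give
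$$\frac{d\nu_l}{d\tau}\le CM\Big(\sum_{i>l}\nu_i+R^{L+1}\Big).$$
This system is triangular. The weighted sum $V=\sum_{l\ge2}M^{2l}\nu_l$ therefore satisfies
$$\frac{dV}{d\tau}\le\frac CMV+CM^{2L+1}R^{L+1}\le\frac V2+M^{2L+2}R^2.$$
Let $\mathcal E=\sqrt{R_0/R}+R$. The function $M^{2L+2}R\,\mathcal E$ is a supersolution of this inequality. It exceeds the initial value of $V$, which is at most $LM^{2L}R_0$. Hence
$$\nu\le V\le M^{2L+2}R\,\mathcal E.$$

The second part of Lemma A.3, with $\|\nabla\Psi\|\le CR$, now gives
$$\frac{d\Psi}{d\tau}\le CM^2(R\nu+R^{L+2})\le M^{2L+5}R^2\mathcal E.$$
Initially $\Psi\le CR_0^2$, and $d(R^2\mathcal E)/d\tau\ge R^2\mathcal E$. Therefore $\Psi\le M^{2L+5}R^2\mathcal E$.

For $R\in[R_1,R_2]$ we have $\mathcal E\le2M^{-B}$, so both $\nu/R$ and $\Psi/R^2$ are at most $2M^{-14k}$. By Hölder's inequality,
$$\|\theta-\theta^\circ\|^2\le\nu^2+2\|W_1\|^{2-2/k}\,\Psi^{1/k}\le CM^{-14}R^2.\tag{9}$$

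**Stage 2: rank one.** For $R\in[R_1,R_2]$, inequality (9) lets us apply Lemma A.4 with $\omega=CM^{-7}$. Lemma A.1(c) gives $|N^\circ/R^L-A|\le CM^{-7}$. Subtracting the radial part of $p$,
$$\|p^\perp\|^2\ge R^{2L-2}\big(L(A^{2-2/L}-A^2)-CM^{-7}\big).$$
Convexity gives $A^{-2/L}\ge1+\frac2L(1-A)$. Inequality (7) then yields
$$\dot A\ge R^{L-2}\big(A^2(1-A)-CM^{-7}\big).$$

Whenever $A\le1-M^{-4}$, we have $A^2(1-A)\ge M^{-6}/4$. By (8), at such times
$$\frac d{d\tau}\log\frac A{1-A}\ge\frac14.$$
The logarithm starts above $-\log(2M)$, and $\tau$ increases by $24\log M$ during this stage. So $A$ reaches $1-M^{-4}$ and cannot fall below that level before $R=R_2$. At $R=R_2$ we therefore have $\Gamma\le2M^{-4}$.

**Stage 3: fitting.** Put $Z=R^L$. While $Z\le1-1/M$ and $\Gamma\le1/(2M)$, inequality (6) gives
$$\dot\tau\ge R^{L-2}(1-Z-\Gamma)\ge\tfrac12R^{L-2}(1-Z).$$
By (7), $\dot\Gamma\le LR^{3L-2}\Gamma$. Dividing by $\dot Z=LZ\dot\tau$,
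$$\frac{d\log\Gamma}{dZ}\le\frac{2Z}{1-Z}.$$
Thus $\Gamma$ grows by a factor of at most $M^2$. It stays at most $2M^{-2}<1/(2M)$ until $Z=1-1/M$. At that point $N\ge Z(1-\Gamma)\ge1-2/M$.

In all three stages $\dot\tau\ge R_0^{L-2}/(4M)$, which gives the time bound. ∎

### A.4 Proof of Theorem 3.4

Call the initial weights $\theta_0$. Standard Gaussian norm bounds give $\|W_1\|\le2\sqrt m\,\alpha$ and $\|W_l\|_{\rm op}\le3\alpha$ for $l\ge2$, with probability at least $1-Ce^{-cm}$.

**The last layer has a large gradient.** Let $S_l=\mathbb E_x[y\|h_l\|_1]$. Conditionally on the lower layers, $S_l$ is a sum of $m$ independent copies of
$$X=\mathbb E_x[y\,\sigma(g^\top h_{l-1})]\ge0,\qquad g\sim\mathcal N(0,\varsigma^2I),$$
where $\varsigma^2$ is the variance in (1). The mean of $X$ is $\mu=\varsigma\,\mathbb E_x[y\|h_{l-1}\|]/\sqrt{2\pi}$. Minkowski's inequality gives $\mathbb EX^2\le\pi\mu^2$.

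A sum of $m$ independent copies of a nonnegative $X$ falls $t$ below its mean with probability at most $\exp(-t^2/(2m\,\mathbb EX^2))$ (Maurer, 2003). Hence $S_l\ge m\mu/2$, except with probability $e^{-m/(8\pi)}$. For $l\ge2$ this gives $S_l\ge\alpha S_{l-1}/6$.

In an orthonormal basis containing $w_*$, Assumption 2.1 gives
$$\mathbb E[y\|x\|]\ge d^{-1/2}\sum_i\mathbb E[y|x_i|]\ge\gamma\sqrt d.$$
So $S_1\ge\gamma m\alpha/6$. Altogether,
$$S:=\|P_L(\theta_0)\|=\|\mathbb E[yh_{L-1}]\|\ge\gamma\,6^{1-L}\sqrt m\,\alpha^{L-1}.$$

Within distance $\alpha$ of $\theta_0$, the norm bounds above make $P_L$ Lipschitz with constant $C\sqrt m\,\alpha^{L-2}$. They also give $|N|\le C\sqrt m\,\alpha^L$ there. Fix a constant $c_1\le1/2$ so small that $\|P_L(\theta)-P_L(\theta_0)\|\le S/2$ whenever $\|\theta-\theta_0\|\le2c_1\alpha$.

**The correlation becomes positive.** Given the hidden layers, $N(\theta_0)\sim\mathcal N(0,\alpha^2S^2/m)$. Hence $N(\theta_0)\ge-c_1\alpha S/8$, except with probability $e^{-c_1^2m/128}$.

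While a $\zeta$-path stays within $c_1\alpha$ of $\theta_0$, convexity gives $\|p\|\ge S/2$. Since $\alpha$ is small, we also have $\|q\|+\zeta\le C(\sqrt m\,\alpha)^{2L-1}\le\|p\|/4$ and $\zeta\le\|p\|^2/8$. Consequently,
$$\tfrac d{dt}\tilde N\ge\tfrac58\|p\|^2\ge\max\big\{S^2/8,\ S\|\dot\theta\|/4\big\}.$$
The first lower bound forces the path to leave this ball within time $C\alpha^{2-L}$. The second shows that on leaving,
$$N\ge c_1\alpha S/4-c_1\alpha S/8-2\zeta\ge c\alpha^L.$$
At that point $R\ge N^{1/L}\ge c\alpha$ and $R\le C\sqrt m\,\alpha$. ∎

### A.5 Proofs of Theorems 3.1 and 3.2

Take $\zeta=\alpha^{6L}$ and $M=Cm^L/\epsilon$, with $C$ large. If $C_*$ is large enough, the point supplied by Theorem 3.4 satisfies the hypotheses of Theorem 3.3. The total time is at most $CM\alpha^{2-L}\log(1/\alpha)\le T$.

Within distance $\zeta$ of the final point, $R\le1$ and $N\ge1-3/M\ge1-\epsilon/8$. Lemma A.1(d) therefore gives the following statement.

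> **(★)** With probability at least $1-Ce^{-cm}$ over (1), every $\zeta$-path on $[0,T]$ from the initial weights visits, before $R$ reaches 1, a point whose whole $\zeta$-neighborhood is $\epsilon$-good.

**Proof of Theorem 3.1.** By Lemma A.2, a gradient flow is a $\zeta$-path with $\tilde N=N(\theta)$, and $\dot\ell=-\|\dot\theta\|^2\le0$. Apply (★). ∎

From here on, constants may also depend on $K$. Let $J\le Lm^2d$ be the number of weights.

**Proof of Theorem 3.2(a).** Write $\hat P,\hat Q,\hat N$ for the empirical quantities, with $Y$ in place of $y$. We use three standard facts.

- Any $s$ polynomials of degree at most $e$ in $v$ variables have at most $(Cse)^v$ sign patterns (Warren's theorem).
- A class bounded by $H$, with pseudo-dimension $v$, has expected uniform deviation at most $CH\sqrt{v/n}$.
- For $n\ge d$, a sub-Gaussian sample covariance matrix has expected operator-norm error at most $C\sqrt{d/n}$.

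Consider the functions $Y\langle\nabla f,U\rangle$ and $f\langle\nabla f,U\rangle$, indexed by $R(\theta)\le2$ and $\|U\|\le1$. On $s$ given examples, fix the gates one layer at a time. Each layer multiplies the number of gate patterns by at most $(Csm)^J$. With all gates fixed, the functions are polynomials of degree at most $2L$ in $(\theta,U)$. There are thus at most $(Csm)^{(L+1)J}$ threshold patterns, so the pseudo-dimension is at most $CJ\log J$.

Each function is bounded in absolute value by $C(Y^2+\|W_1x\|^2+\|U_1x\|^2)$. This is at most a constant $C_1$ times a convex combination of $Y^2$ and squares $(u^\top x)^2$ with $\|u\|=1$.

Clip the functions at $\pm C_1H$, where $H\ge1$. By convexity, the clipping error is at most $C_1$ times a convex combination of $(Y^2-H)_+$ and terms
$$((u^\top x)^2-H)_+=(u^\top x)^2-\min\{(u^\top x)^2,H\}.$$
All of these have mean at most $C/H$, by the fourth-moment bound. The second and third facts bound the expected uniform deviation of the displayed terms by $CH\sqrt{d/n}$. Therefore
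$$\mathbb E\sup_{R\le2}\big(\|\hat P-P\|+\|\hat Q-Q\|\big)\le C\Big(\frac1H+H\sqrt{\frac{J\log J}n}\Big).$$

Choose $H=(n/(J\log J))^{1/4}$. For $C'$ large, Markov's inequality makes the supremum at most $c\zeta$ with probability at least $1-\epsilon$, where $c$ is as small a constant as we wish.

On this event $|\hat N-N|=|\langle\hat P-P,\theta\rangle|/L\le\zeta$ for $R\le1$. Every pair driving the empirical flow is also within $c\zeta$ of $\mathcal G_\zeta(\theta)$. By Lemma A.2 and the bound $\|\dot\theta\|\le C$, the empirical flow is a $\zeta$-path with $\tilde N=\hat N(\theta)$. Apply (★). ∎

**Proof of Theorem 3.2(b).** Let $\zeta'=\alpha^{7L}$, and let $\bar N,\bar P,\bar Q$ be the averages of $N,P,Q$ over $\theta+\xi$. Shifting the ball of radius $\zeta'$ by a vector $v$ changes its uniform distribution by at most $J\|v\|/\zeta'$ in total variation. Hence $\bar P$ and $\bar Q$ are $(CJ/\zeta')$-Lipschitz on $\{R\le2\}$.

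Stop the iteration when $R$ first exceeds 2. Until then,
$$\theta_{i+1}=\theta_i+\eta(\bar P-\bar Q)(\theta_i)+\eta\Delta_i,$$
where the $\Delta_i$ are martingale differences with conditional second moments at most $Cd$. By Doob's inequality, with probability at least $1-\epsilon$,
$$\max_{i\le\lceil T/\eta\rceil}\Big\|\eta\sum_{j<i}\Delta_j\Big\|\le C\sqrt{\eta Td/\epsilon}.$$

Let $\theta(t)$ start at $\theta_0$ and have velocity $(\bar P-\bar Q)(\theta_i)$ on $[i\eta,(i+1)\eta]$. For $C'$ large, on each such interval
$$\|\theta(t)-\theta_i\|\le C\sqrt{\eta Td/\epsilon}+C\eta\le c\,\zeta\zeta'/J.$$
In particular, the iteration is not stopped before this curve reaches $R=1$.

Set $(p,q)=(\bar P,\bar Q)(\theta(t))$, which lies in $\mathcal G_\zeta(\theta(t))$, and set $\tilde N=\bar N(\theta(t))$. The Lipschitz bound gives $\|\dot\theta-(p-q)\|\le\zeta$. Lemma A.1(c) gives $|\tilde N-N|\le C\zeta'\le\zeta$. Applying Lemma A.2 to the curves $\theta(t)+\xi$ and averaging over $\xi$ gives $\frac d{dt}\tilde N=\langle p,\dot\theta\rangle$.

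So $\theta(t)$ is a $\zeta$-path, and each of its points is within $\zeta$ of an iterate. Apply (★). ∎
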